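# Why does the better in-sample fit lose out-of-sample?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen and Dumitrescu (2022) showed that an estimator derived from a correctly specified likelihood asymptotically outperforms, on new data, the estimator that maximizes the evaluation criterion itself. We give a short, self-contained proof. In the limit, each estimator gains as much in-sample, on average, as it loses out-of-sample. The maximizer of the criterion has the larger gain by definition, so it also has the larger loss. The proof uses no Cramér-Rao bound, no ordering of covariance matrices, and no reparameterization to remove nuisance parameters. It covers stationary and ergodic data and parameters of any finite dimension.

*Keywords:* M-Estimation, Maximum Likelihood, Overfitting, Out-of-Sample Evaluation

*JEL Classification:* C13, C18, C52

## 1 Introduction

A parameter is often estimated on one sample, $\mathcal X$, and judged on another, $\mathcal Y$, by a criterion $Q$. The *innate* estimator, $\hat\theta$, maximizes $Q(\mathcal X,\theta)$. The *likelihood-based* estimator, $\tilde\theta$, maximizes the expected criterion under a model fitted by maximum likelihood. The main result of Hansen and Dumitrescu (2022, Theorem 2), henceforth HD, is that $\tilde\theta$ is asymptotically the better choice if the model is correct. We deduce this from an inequality that seems to point the other way:

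$$Q(\mathcal X,\hat\theta)\ \geq\ Q(\mathcal X,\tilde\theta).\tag{1}$$

The LinEx example in HD shows the mechanism. Let the observations be iid $\mathrm N(0,1)$, let the criterion be $\sum_t(X_t-\theta-e^{X_t-\theta})$, and fit a normal model with unknown mean and variance. Measure performance against the ideal value of $\theta$, and take means in the limit distribution. The innate estimator gains $(e-1)/2\approx0.86$ on $\mathcal X$ and loses the same amount on $\mathcal Y$. The likelihood-based estimator gains $0.75$ on $\mathcal X$ and loses $0.75$ on $\mathcal Y$. We show that this symmetry is general, so that the out-of-sample ranking is the reverse of (1).

Earlier proofs compare covariance matrices. HD order two asymptotic covariance matrices by citing the Cramér-Rao bound, pass to traces through matrix square roots, and handle nuisance parameters by a change of coordinates that block-diagonalizes the information matrix. For iid data, Elmachtoub et al. (2023) use the Cramér-Rao bound to obtain stochastic dominance of regrets, and Lan et al. (2025) extend the comparison to local misspecification. Carrasco and Florens (2014) compare moment estimators with maximum likelihood for Markov data, using reproducing kernel Hilbert spaces. We replace the matrix comparison by one scalar identity and (1).

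The ingredients have precedents. For the innate estimator, the symmetry underlies the information criteria of Akaike (1974) and Takeuchi (1976) and is the subject of Hansen (2010). Iyengar et al. (2023) compute the in-sample optimism of more general decision rules. Our scalar identity comes from differentiating an unbiased estimating equation, as in Godambe (1960) and Newey and McFadden (1994, Section 5), and it is a form of the orthogonality in Hausman (1978). Our contribution is to observe that this identity extends the symmetry to $\tilde\theta$, after which the definition of $\hat\theta$ completes the proof.

Section 2 gives the framework and the results, Section 3 explains the role of the conditions on the likelihood, and Section 4 concludes. Appendix A contains the complete proof. Appendix B verifies two examples that the proof does not use.

## 2 Theoretical Framework

Let $\mathbf x_t=(X_t,\ldots,X_{t-k})$. As in HD, the samples are adjacent and of equal length: $\mathcal X=(\mathbf x_1,\ldots,\mathbf x_n)$ and $\mathcal Y=(\mathbf x_{n+1},\ldots,\mathbf x_{2n})$. The objective and the log-likelihood of a model $\{P_\vartheta\}_{\vartheta\in\Xi}$ are

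$$Q(\mathcal X,\theta)=\sum_{t=1}^nq(\mathbf x_t,\theta),\qquad \tilde Q(\mathcal X,\vartheta)=\sum_{t=1}^n\tilde q(\mathbf x_t,\vartheta),$$

with maximizers $\hat\theta\in\Theta$ and $\tilde\vartheta\in\Xi$. The two parameters may have different dimensions. The likelihood-based estimator is $\tilde\theta=\theta(\tilde\vartheta)$, where

$$\theta(\vartheta)=\arg\max_{\theta\in\Theta}\mathbb E_\vartheta\, q(\mathbf x_t,\theta).$$

The first three assumptions are those of HD, with the likelihood written in its own parameter.

**Assumption 1.** *The process $\{X_t\}_{t\in\mathbb Z}$ is stationary and ergodic.*

**Assumption 2.** *The sets $\Theta$ and $\Xi$ are compact. The functions $q$ and $\tilde q$ are measurable in the data and continuous in the parameter, with $\mathbb E\sup_\Theta|q|<\infty$ and $\mathbb E\sup_\Xi|\tilde q|<\infty$. Their expectations have unique maximizers, $\theta_*$ and $\vartheta_0$, which are interior points.*

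Write $s,\tilde s$ for the gradients of $q,\tilde q$ and $h,\tilde h$ for the Hessians. The normalized scores are

$$S_x=\frac1{\sqrt n}\sum_{t=1}^ns(\mathbf x_t,\theta_*),\quad \tilde S_x=\frac1{\sqrt n}\sum_{t=1}^n\tilde s(\mathbf x_t,\vartheta_0),\quad S_y=\frac1{\sqrt n}\sum_{t=n+1}^{2n}s(\mathbf x_t,\theta_*).$$

**Assumption 3.** *Both criteria are twice continuously differentiable in the parameter. (i) $(S_x,\tilde S_x)\xrightarrow{d}(S,\tilde S)$, a centered Gaussian vector whose diagonal covariance blocks are the long-run variances $B=\lim\mathbb E[S_xS_x']$ and $\tilde B=\lim\mathbb E[\tilde S_x\tilde S_x']$. (ii) The suprema of $\|h\|$ and $\|\tilde h\|$ over neighborhoods of $\theta_*$ and $\vartheta_0$ are integrable, and $A=-\mathbb Eh(\mathbf x_t,\theta_*)$ and $\tilde A=-\mathbb E\tilde h(\mathbf x_t,\vartheta_0)$ are invertible.*

In (ii) we give HD's local uniform integrability of the Hessians its usual meaning in M-estimation. The next assumption is weaker than theirs, which requires $\theta(\vartheta)$ to be part of a smooth, locally invertible change of coordinates.

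**Assumption 4.** *The map $\theta(\vartheta)$ is differentiable at $\vartheta_0$, with Jacobian $D$ of any rank.*

### 2.1 Likelihood-Based Estimator

HD require a correctly specified likelihood. They also rely on the standard conditions behind the information matrix identity and the Cramér-Rao bound, which they leave unlisted. We state what we use.

**Definition 1.** The likelihood is *correctly specified* if the data have law $P_{\vartheta_0}$ and, under each $P_\vartheta$, the process is stationary and $X_t$ has conditional density $c(\mathbf x_t)\exp\tilde q(\mathbf x_t,\vartheta)$ given its past. The factor $c$ and the $\sigma$-finite dominating measure do not depend on $\vartheta$.

In this case $\theta(\vartheta_0)=\theta_*$. Absorbing the factors $c$ into the dominating measure, $\mathcal X$ has density $p_\vartheta=\pi_\vartheta\exp\tilde Q(\mathcal X,\vartheta)$, where $\pi_\vartheta$ is the density of the $k$ initial values.

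**Definition 2.** A correctly specified likelihood is *regular* if:

(i) $\tilde A=\tilde B$;

(ii) the initial values have finite Fisher information, that is, $\partial\pi_\vartheta/\partial\vartheta=\rho\,\pi_{\vartheta_0}$ at $\vartheta_0$ with $\mathbb E\|\rho\|^2<\infty$ (take $\rho=0$ if $k=0$);

(iii) for each $n$, the first-order condition for $\theta(\vartheta)$,

$$\int\sum_{t=1}^ns(\mathbf x_t,\theta(\vartheta))\,p_\vartheta=0,\tag{2}$$

holds near $\vartheta_0$ and may be differentiated under the integral sign at $\vartheta_0$.

The interchange in (iii) is the usual hypothesis of the Cramér-Rao bound. Section 3 shows that the theorem is false without it.

We begin with the familiar quadratic approximation. Put

$$G(z,w)=z'w-\tfrac12w'Aw.$$

**Lemma 1.** *Under Assumptions 1–4 and correct specification,*

$$\sqrt n(\hat\theta-\theta_*)=A^{-1}S_x+o_p(1),\qquad\sqrt n(\tilde\theta-\theta_*)=D\tilde A^{-1}\tilde S_x+o_p(1).$$

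*Moreover, for any random $w_n=O_p(1)$,*

$$Q(\mathcal X,\theta_*+w_n/\sqrt n)-Q(\mathcal X,\theta_*)=G(S_x,w_n)+o_p(1),$$

*and the same holds with $(\mathcal Y,S_y)$ in place of $(\mathcal X,S_x)$.*

The next lemma is immediate if the two samples are independent. It is needed only for serially dependent data.

**Lemma 2.** *Under Assumptions 1–3 and correct specification, $(S_x,\tilde S_x,S_y)\xrightarrow{d}(S,\tilde S,S^\circ)$, where $S^\circ\sim\mathrm N(0,B)$ is independent of $(S,\tilde S)$.*

**Definition 3.** An estimator $T$ with $\sqrt n(T-\theta_*)\xrightarrow{d}W$ has *asymptotic criterion risk* $R(T)=\frac12\mathbb E[W'AW]$.

This is the risk used by HD, namely half the trace of $A$ times the asymptotic covariance matrix. For instance, $R(\hat\theta)=\frac12\mathrm{tr}\{A^{-1}B\}$.

**Theorem 1** (The in-sample ranking is reversed)**.** *Let Assumptions 1–4 hold and let the likelihood be correctly specified and regular. Then, jointly,*

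$$Q(\mathcal X,\hat\theta)-Q(\mathcal X,\tilde\theta)\xrightarrow{d}\eta,\qquad Q(\mathcal Y,\hat\theta)-Q(\mathcal Y,\tilde\theta)\xrightarrow{d}\xi,$$

*where*

$$-\mathbb E[\xi]\ =\ R(\hat\theta)-R(\tilde\theta)\ =\ \mathbb E[\eta]\ \geq\ 0.$$

The assertions about $\xi$ and $R$ are Theorem 2 of HD. Their statement prints $\mathbb E[\xi]$ for $-\mathbb E[\xi]$, but their proof and interpretation have the sign given here. The equality with $\mathbb E[\eta]$ is additional, and it is the source of the inequality.

### 2.2 The Case with Another M-Estimator

The same calculation compares $\tilde\theta$ with any other M-estimator of $\theta(\vartheta)$.

**Corollary 1.** *In the setting of Theorem 1, let $\check\theta$ maximize $\sum_{t=1}^n\check q(\mathbf x_t,\theta)$. Suppose that Assumptions 2 and 3 and Definition 2(iii) also hold with $\check q$ in place of $q$, for the same $\theta_*$ and the same map $\theta(\vartheta)$. Then $Q(\mathcal Y,\check\theta)-Q(\mathcal Y,\tilde\theta)\xrightarrow{d}\check\xi$, where*

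$$-\mathbb E[\check\xi]=R(\check\theta)-R(\tilde\theta)\geq0,$$

*with equality if and only if $\sqrt n(\check\theta-\tilde\theta)\xrightarrow{p}0$.*

This is Corollary 1 of HD, with their coherency requirement understood to hold near $\vartheta_0$. Coherency at $\vartheta_0$ alone is not enough. In the $\mathrm N(\vartheta,1)$ model with quadratic loss and $\vartheta_0=0$, half the sample mean is a consistent M-estimator with a quarter of the risk of $\tilde\theta$.

## 3 The Case with an Irregular or Misspecified Likelihood

Two examples explain why Definitions 1 and 2 enter as they do. Both are verified in Appendix B.

**Example 1.** Let $\phi$ be the standard normal density, and consider iid observations with density

$$(1-\vartheta^4)\,\phi(x-\vartheta)+\vartheta^4\,\phi(x-\vartheta-\vartheta^{-3}),\qquad|\vartheta|\leq\tfrac12,$$

where the second term is zero at the true value $\vartheta_0=0$. Take $q=-\frac12(x-\theta)^2$ and $\Theta=[-2,2]$. Assumptions 1–4 of HD hold, the likelihood is correctly specified, and $\tilde A=\tilde B$. Yet $R(\hat\theta)=\frac12$ and $R(\tilde\theta)=2$. Every proof of the theorem must therefore use a condition such as Definition 2(iii).

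**Example 2.** Let $X_t=(a_t,b_t)$ be a Gaussian process whose components are standard white noises, with $\mathbb E[a_tb_t]=0$ and $\mathbb E[a_{t+j}b_t]=1/(4j)$ for $j\neq0$. Take $q=-\frac12(a_t-\theta)^2$ and $\tilde q=-\frac12(b_t-\vartheta)^2$, with $\Theta=\Xi=[-1,1]$. Assumptions 1–3 hold, but $\mathbb E[S_y\tilde S_x]\to\frac12\log2$. So the central limit theorem alone does not give the asymptotic independence asserted in Lemma 2 of HD. Our Lemma 2 obtains it from correct specification, which is already a hypothesis of their theorem.

## 4 Conclusion

Under correct specification, the average amount by which the innate estimator beats the likelihood-based estimator in-sample is, in the limit, the amount by which it loses out-of-sample. Establishing this takes one differentiation of a first-order condition. The ranking then follows because a maximizer has the best fit, and nuisance parameters need no separate treatment.

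## References

Akaike, H. (1974), 'A new look at the statistical model identification', *IEEE Transactions on Automatic Control* **19**, 716–723.

Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd edn, Wiley, New York.

Carrasco, M. and Florens, J.-P. (2014), 'On the asymptotic efficiency of GMM', *Econometric Theory* **30**, 372–406.

Eagleson, G. K. (1976), 'Some simple conditions for limit theorems to be mixing', *Theory of Probability and Its Applications* **21**.

Elmachtoub, A. N., Lam, H., Zhang, H. and Zhao, Y. (2023), 'Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective', arXiv:2304.06833.

Godambe, V. P. (1960), 'An optimum property of regular maximum likelihood estimation', *Annals of Mathematical Statistics* **31**, 1208–1211.

Hansen, P. R. (2010), 'A winner's curse for econometric models: On the joint distribution of in-sample fit and out-of-sample fit and its implications for model selection', working paper, Stanford University.

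Hansen, P. R. and Dumitrescu, E.-I. (2022), 'How should parameter estimation be tailored to the objective?', *Journal of Econometrics* **230**. Our numbering and comments refer to the manuscript of September 14, 2020.

Hausman, J. A. (1978), 'Specification tests in econometrics', *Econometrica* **46**, 1251–1271.

Iyengar, G., Lam, H. and Wang, T. (2023), 'Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization', arXiv:2306.10081.

Lan, H., Liao, L., Elmachtoub, A. N., Kroer, C., Lam, H. and Zhang, H. (2025), 'The bias-variance tradeoff in data-driven optimization: A local misspecification perspective', arXiv:2510.18215.

Newey, W. K. and McFadden, D. (1994), 'Large sample estimation and hypothesis testing', in *Handbook of Econometrics*, Vol. 4, Elsevier, 2111–2245.

Ranga Rao, R. (1962), 'Relations between weak and uniform convergence of measures with applications', *Annals of Mathematical Statistics* **33**, 659–680.

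## A Appendix: Proof of Results in Section 2

Besides the $L^1$ ergodic theorem, we use two standard facts.

**(F1)** Let $f(\mathbf x,\cdot)$ be continuous on a compact set $K$ and measurable in $\mathbf x$, with $\mathbb E\sup_K\|f\|<\infty$. Under Assumption 1, $n^{-1}\sum_{t=1}^nf(\mathbf x_t,\cdot)$ converges almost surely, uniformly on $K$, to the continuous function $\mathbb Ef$ (Ranga Rao, 1962).

**(F2)** If $Z_n\xrightarrow{d}Z$ and $\{Z_n\}$ is uniformly integrable, then $\mathbb EZ_n\to\mathbb EZ$. Conversely, if nonnegative integrable $Z_n\xrightarrow{d}Z$ and $\mathbb EZ_n\to\mathbb EZ<\infty$, then $\{Z_n\}$ is uniformly integrable (Billingsley, 1999, Theorems 3.5 and 3.6).

**Proof of Lemma 1.** By (F1) and the uniqueness of the maximizers, $\hat\theta\to\theta_*$ and $\tilde\vartheta\to\vartheta_0$. By (F1) and stationarity, the average of $h$ over either sample is $-A+o_p(1)$, uniformly on neighborhoods shrinking to $\theta_*$. Taylor's formula now gives the expansions of $Q$. It also turns the first-order condition for $\hat\theta$ into

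$$0=S_x-(A+o_p(1))\sqrt n(\hat\theta-\theta_*).$$

In the same way, $\sqrt n(\tilde\vartheta-\vartheta_0)=\tilde A^{-1}\tilde S_x+o_p(1)$, and Assumption 4 gives the formula for $\tilde\theta$. □

**Proof of Lemma 2.** We use the averaging argument behind the theorem of Eagleson (1976). Fix a vector $a$ and let $g_n=e^{ia'S_x}-\mathbb Ee^{ia'S_x}$, so that $|g_n|\leq2$ and $\mathbb Eg_n=0$. Shifting time by a fixed number of periods changes $S_x$, and hence $g_n$, by $o_p(1)$. For integrable $r$ with $\mathbb Er(\mathbf x_1)=1$ and fixed $m$, stationarity and dominated convergence therefore give

$$\mathbb E[g_nr(\mathbf x_1)]=\mathbb E\Big[g_n\Big(\frac1m\sum_{j=1}^mr(\mathbf x_j)-1\Big)\Big]+o(1).$$

The inner parenthesis tends to zero in $L^1$ as $m\to\infty$. Hence $\mathbb E[g_nr(\mathbf x_1)]\to0$.

The blocks $\mathbf x_{-k}$ and $\mathbf x_1$ do not overlap, so they have a joint density by Definition 1. Let $r_z$ be the conditional density of $\mathbf x_1$ given $\mathbf x_{-k}=z$, divided by its marginal density. Definition 1 also makes $\{\mathbf x_t\}$ a Markov chain, so

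$$\mathbb E[g_n\mid X_t,\ t\leq-k]=\mathbb E[g_nr_z(\mathbf x_1)]\big|_{z=\mathbf x_{-k}}\to0$$

almost surely, and in $L^1$ by boundedness.

Shift time by $n$. It follows that $e^{ia'S_y}$ is asymptotically uncorrelated with any uniformly bounded sequence of functions of $\{X_t:t\leq n-k\}$. Deleting the last $k$ terms of $(S_x,\tilde S_x)$ changes it by $o_p(1)$, so the joint characteristic function of $(S_x,\tilde S_x)$ and $S_y$ factors in the limit. Finally, $S_y$ has the same law as $S_x$. □

**Proof of Theorem 1.** Let $U=A^{-1}S$ and $V=D\tilde A^{-1}\tilde S$ be the limits of the two normalized estimation errors. Lemmas 1 and 2 give the joint convergence, with

$$\eta=G(S,U)-G(S,V),\qquad\xi=G(S^\circ,U)-G(S^\circ,V),$$

and (1) gives $\eta\geq0$.

Out-of-sample, $S^\circ$ is centered and independent of $(U,V)$. Thus $\mathbb EG(S^\circ,U)=-R(\hat\theta)$ and $\mathbb EG(S^\circ,V)=-R(\tilde\theta)$.

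In-sample, $S=AU$ gives $\mathbb EG(S,U)=R(\hat\theta)$. It remains to show that $\mathbb EG(S,V)=R(\tilde\theta)$, which is the scalar identity

$$\mathbb E[(S-AV)'V]=0.\tag{A.1}$$

Differentiate (2) at $\vartheta_0$, where $\partial p_\vartheta/\partial\vartheta=(\sqrt n\,\tilde S_x+\rho)\,p_{\vartheta_0}$, and divide by $n$:

$$AD=\mathbb E[S_x\tilde S_x']+n^{-1/2}\,\mathbb E[S_x\rho'].$$

The last term vanishes as $n\to\infty$, because $S_x$ and $\rho$ are bounded in $L^2$. By Assumption 3(i) and (F2), $\|S_x\|^2+\|\tilde S_x\|^2$ is uniformly integrable, so the first term tends to $\mathbb E[S\tilde S']$. Therefore

$$\mathbb E[(S-AV)\tilde S']=AD-AD\tilde A^{-1}\tilde B=0.\tag{A.2}$$

Since $V$ is linear in $\tilde S$, (A.1) follows. □

**Proof of Corollary 1.** Let $\check S$ and $\check A$ be the counterparts of $S$ and $A$ for $\check q$, and put $W=\check A^{-1}\check S$. Lemma 1 applies to $\check\theta$, and the proof of Lemma 2 is unchanged if the in-sample pair uses the score of $\check q$. So $\check\xi=G(S^\circ,W)-G(S^\circ,V)$, with $S^\circ$ independent of $(W,V)$. Equation (A.2) for $\check q$ gives $\mathbb E[(W-V)\tilde S']=0$, whence

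$$-\mathbb E[\check\xi]=R(\check\theta)-R(\tilde\theta)=\tfrac12\mathbb E[(W-V)'A(W-V)].$$

The matrix $A$ is positive definite, because $-A$ is an invertible Hessian at an interior maximum. Since $\sqrt n(\check\theta-\tilde\theta)\xrightarrow{d}W-V$, both claims follow. □

## B Appendix: Details Concerning the Examples

### B.1 Example 1

Put $\mu=\vartheta^{-3}$ and $g=4\log|\vartheta|+\mu(x-\vartheta)-\mu^2/2$. The log-density is $\log\phi(x-\vartheta)+\log F$, where $F=1-\vartheta^4+e^g$. For fixed $x$, $e^g$ and all its $\vartheta$-derivatives vanish as $\vartheta\to0$. So the log-density is smooth, with score $x$ and Hessian $-1$ at zero, and $\tilde A=\tilde B=1$.

The ratios $|F'/F|$ and $|F''/F|$ are bounded by a constant plus $\min(1,e^g)$ times a polynomial in $(|x|,|\mu|)$. Either $|\mu|\leq4(|x|+1)$ or $g\leq-\mu^2/4$. In both cases the ratios are bounded by a polynomial in $|x|$, uniformly in $\vartheta$. This supplies the integrable bounds in Assumptions 2 and 3.

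The mean under $P_\vartheta$ is $\theta(\vartheta)=2\vartheta$. Hence $\vartheta_0$ is identified, and HD's Assumption 4 holds with $D=2$. Since $A=B=1$, Lemma 1 gives $R(\hat\theta)=\frac12$ and $R(\tilde\theta)=2$.

### B.2 Example 2

For $0<\omega<2\pi$ we have $\sum_{j\neq0}e^{-ij\omega}/(4j)=-i(\pi-\omega)/4$, which has modulus less than one. The stated covariances thus come from a positive definite spectral density matrix, so the Gaussian process exists and is ergodic. The cross-covariances are odd in $j$, so $(S_x,\tilde S_x)\sim\mathrm N(0,I)$ for every $n$. The remaining parts of Assumptions 2 and 3 are immediate for quadratic criteria. However,

$$\mathbb E[S_y\tilde S_x]=\frac1{4n}\sum_{j=1}^{2n-1}\frac{\min(j,2n-j)}{j}\to\tfrac12\log2.$$

The scores are jointly Gaussian, so their limits are dependent.
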